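\documentclass[12pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\U}{\mathcal U}
\newcommand{\rt}{\mathrm{RT}}
\newcommand{\bb}{\mathsf B}
\newcommand{\bbinv}{\mathsf B^{-1}}
\newcommand{\depth}{\mathrm{Depth}}
\newcommand{\soph}{\mathrm{Soph}}
\newcommand{\Split}{\mathrm{Split}}
\newcommand{\N}{\mathbb N}
\newcommand{\given}{\,|\,}
\newcommand{\deq}{\stackrel{\mathrm{df}}{=}}

\title{The Depth of a Pair without a Sharp Finish}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
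B\'edard showed that the busy beaver depth of a pair $(x,y)$ is the larger of the depth of $x$ and the depth of $y$ given $x$, provided that the time profiles end with a drop of logarithmic height. This article gives a relation valid for all pairs. When $y$ is conditioned on $x$ together with its prefix complexity, the two sides agree up to a constant error in depth and a constant shift of the significance level. At a general level $c$, which the two strings must share, the shift is $\log c+O(\log\log c)$, whatever their lengths. The shift cannot be zero, and its leading term is optimal. When $y$ is conditioned on an $n$-bit string $x$ alone, the worst-case shift is $\log n\pm O(1)$ in each direction. The length-independent relation extends to sophistication read on the $\Omega$ clock, once that clock and the reach curve are redefined through probabilities.
\end{abstract}

\section{Introduction}

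A string can be short to describe and yet slow to produce. Bennett's \emph{logical depth}~\cite{bennett} measures this slowness. In the form used here, it is the least running time of a program that exceeds the shortest one by at most $c$ bits, where $c$ is the \emph{significance level}. \emph{Sophistication}, which goes back to Kolmogorov and Koppel~\cite{koppel,survey}, is instead the size of the simplest model that gives a nearly shortest two-part description. Once running times are put on the busy beaver scale, the two measures agree up to logarithmic terms~\cite{abst}.

Prefix complexity obeys a chain rule with constant precision~\cite{gacs,chaitin75}, and B\'edard~\cite{bedard} looked for its counterpart for these two measures. Adapting an argument of Longpr\'e~\cite{longpre}, he proved a chain rule for complexity under busy beaver time bounds, with an error $O(\log n)$ for strings of length at most $n$. He deduced that, on the busy beaver scale,
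\begin{equation}\label{eq:old}
\depth_0(x,y)=\max\{\depth_0(x),\depth_0(y\given x)\}\pm O(1)
\end{equation}
for pairs with a \emph{sharp finish}, and he gave a similar formula for sophistication. A sharp finish means that allowing logarithmically many extra program bits does not lower the depths involved. The hypothesis thus sets aside the pairs on which the error of the chain rule could matter.

\emph{The aim here is to find what holds for every pair, and with what precision.} I first prove a time-bounded chain rule with constant error, in which the program for $y$ is told the length of the program for $x$ (\S\ref{sec:chain}). Write $\hat x=\langle x,K(x)\rangle$. The rule implies that, for one constant $e$ and all $x$ and $y$,
\begin{equation}\label{eq:new}
\begin{aligned}
\depth_e(x,y)&\le\max\{\depth_0(x),\depth_0(y\given\hat x)\}+e\,,\\
\max\{\depth_e(x),\depth_e(y\given\hat x)\}&\le\depth_0(x,y)+e\,.
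\end{aligned}
\end{equation}
This is the case $c=0$ of the main result, Theorem~\ref{thm:main}. At level $c$, the $c$ spare bits are divided between the two strings, and the significance shifts by $\log c+O(\log\log c)$. No error term depends on the lengths.

Relation~\eqref{eq:new} departs from~\eqref{eq:old} in two ways, and neither change can be dropped. If one keeps the bare condition $x$, of length $n$, a shift of $\log n+O(1)$ suffices, but with a shift of $\log n-O(1)$ each inequality can fail by an amount linear in $n$ (\S\ref{sec:gap}). If one allows no shift, the formula fails by a linear amount at every fixed level, whatever the condition and the universal machine (\S\ref{sec:shift}). In particular, \eqref{eq:old} is false for general pairs. The term $\log c$ is needed as well. Finally, I carry the length-independent relation over to sophistication (\S\ref{sec:soph}). As in~\cite{bedard}, this part concerns sophistication read on the $\Omega$ clock, not finite-set models, and it requires adjusting two of the definitions.

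Several ingredients come from earlier work. The hard side of the chain rule is the argument of Levin, G\'acs and Chaitin~\cite{gacs,chaitin75}, run with a time bound. That $x$ cannot be much deeper than $(x,y)$ is in essence Bennett's slow growth law~\cite{bennett}. G\'acs~\cite{gacs} discovered that $K(x)$ can be hard to obtain from $x$, and Bauwens and Shen~\cite{bs} proved the tight bound $\log n-O(1)$ by a game derived from Kalinina's. Section~\ref{sec:gap} adapts their strategy to sets of strings, in order to control running times too. The sensitivity of depth to its significance level is studied in~\cite{asv,abst}.

\section{Preliminaries}

The facts quoted without proof in this section can be found in~\cite{lv}.

\subsubsection*{Notation}

Natural numbers are identified with binary strings, $\epsilon$ is the empty string, and logarithms are binary. I write $A\preceq A'$ for $A\le A'+O(1)$, and $A\asymp A'$ when this holds both ways. Pairs are coded by a computable bijection $\langle\cdot,\cdot\rangle$ with $|\langle x,y\rangle|=O(|x|+|y|+1)$, such as Cantor's. Significance levels are natural numbers. Two error terms recur:
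\[
L(x)\deq\lceil\log(|x|+2)\rceil\,,\qquad
\lambda(c)\deq\lceil\log(c+2)\rceil+2\lceil\log\log(c+2)\rceil\,.
\]
An \emph{overhead} is a total computable non-decreasing function $f$ with $f(t)\ge t$.

\subsection{Algorithmic Complexity}

Fix a universal self-delimiting machine $\U$. Universality means that for every partial computable $V(p,z)$ whose domain is prefix-free for each $z$, there is a string $r$ with $\U(rp,z)=V(p,z)$. The running time is denoted by $\rt(p,z)$. A computation of $t$ steps reads at most $t$ program bits and has an output of length at most $|z|+t$. Let
\[
K^t(y\given z)\deq\min\{|p|\colon\U(p,z)=y,\ \rt(p,z)\le t\}\,,
\]
with $\min\emptyset=\infty$, and let $K(y\given z)$ be its limit as $t$ grows. An empty condition is omitted. Given $t$ and $z$, one can list the finitely many $y$ with $K^t(y\given z)<\infty$, together with these values.

The \emph{coding theorem} states that $K(w\given z)\preceq-\log\nu(w\given z)$ whenever $\nu\ge0$ is lower semicomputable and $\sum_w\nu(w\given z)$ is bounded uniformly in $z$. In particular, for a partial computable $\varphi$,
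\begin{equation}\label{eq:proj}
\sum_{v\colon\varphi(v)=w}2^{-K(v)}=O\big(2^{-K(w)}\big)\,.
\end{equation}
The \emph{chain rule} is
\begin{equation}\label{eq:cr}
K(x,y\given z)\asymp K(x\given z)+K(y\given x,K(x\given z),z)\,,
\end{equation}
so that $K(x,y)\asymp K(x)+K(y\given\hat x)$. An integer $d$ has $K(d)\preceq\lambda(|d|)$. A natural number $k\preceq2|x|$ has $K(k\given x)\preceq L(x)$, since it can be written in a field whose width is known from $x$. Taking $k=K(x)$ gives
\begin{equation}\label{eq:bare}
K(x,y)\preceq K(x)+K(y\given x)\preceq K(x,y)+L(x)\,.
\end{equation}

\subsection{Logical Depth and the Busy Beaver}

Let $\bb(i)$ be the longest finite running time of a program of at most $i$ bits with empty condition, or $0$ if there is none. Let $\bbinv(t)=\min\{i\colon\bb(i)\ge t\}$.

\begin{definition}
The \emph{logical depth} and the \emph{busy beaver depth} of $y$ given $z$, at significance level $c$, are
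\[
T_c(y\given z)\deq\min\{t\colon K^t(y\given z)\le K(y\given z)+c\}
\quad\text{and}\quad
\depth_c(y\given z)\deq\bbinv(T_c(y\given z))\,.
\]
The \emph{time profile} is $\mathcal L_{y|z}\deq\{(i,m)\in\N^2\colon K^{\bb(i)}(y\given z)\le m\}$.
\end{definition}

These are the definitions of~\cite{bedard}, where the busy beaver depth is written $\depth^{\bb}_c$.

\begin{lemma}\label{lem:bb}
One has $K(\bb(i))\preceq i$ and $\bbinv(t)\asymp\min_{t'\ge t}K(t')$. Consequently:
\begin{itemize}
\item[(a)] $\bbinv(f(t))\preceq\bbinv(t)$ for every overhead $f$.
\item[(b)] If a fixed algorithm returns $w$ from $z$ and any $t\ge T$, then $K(w\given z)\preceq\bbinv(T)$.
\end{itemize}
\end{lemma}

\begin{proof}
The slowest halting program of at most $i$ bits describes its own running time, so $K(\bb(i))\preceq i$. With $i=\bbinv(t)$, this gives a $t'\ge t$ such that $K(t')\preceq\bbinv(t)$. Conversely, a program that computes $t'$ and prints $t'$ zeros runs for at least $t'$ steps. For (a), use $f(t')\ge f(t)$ and $K(f(t'))\preceq K(t')$. For (b), give the algorithm the simplest $t\ge T$.
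\end{proof}

\subsubsection*{Waiting}

No running time will have to be estimated by hand, thanks to a folklore observation (compare~\cite[Lemma~2.6]{bdm}). By a \emph{list} I mean a finite set of true inequalities $K(w\given z)\le m$, presented as triples $(w,z,m)$. The list is \emph{met at time $t$} if $K^t(w\given z)\le m$ for each triple.

\begin{lemma}\label{lem:wait}
\leavevmode
\begin{itemize}
\item[(a)] Every list $F$ is met at a time $t$ with $\bbinv(t)\preceq K(F)$.
\item[(b)] For every computable sequence of lists $F_t$, there is an overhead $f$ such that $F_t$ is met at time $f(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
The first time at which a list is met can be found by search, and the search ends because the inequalities are true. Part (a) follows from Lemma~\ref{lem:bb}. For (b), let $f(t)$ be the largest of $t$ and the times found for $F_0,\dots,F_t$.
\end{proof}

\section{Chain Rules for Time Profiles}\label{sec:chain}

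\subsection{A Rule with Constant Precision}

In Eq.~\eqref{eq:cr}, the second program knows the length of the first. The time-bounded version of that right-hand side is
\[
J^t(x,y)\deq K^t(x)+K^t\big(y\given x,K^t(x)\big)\,,
\]
which is understood to be infinite when $K^t(x)$ is. The two sides of the comparison with $K^t(x,y)$ are treated separately.

\begin{proposition}\label{prop:easy}
There is an overhead $f$ such that $K^{f(t)}(x,y)\preceq J^t(x,y)$ for all $x$, $y$ and $t$.
\end{proposition}

\begin{proof}
The function $\nu(x,y)=\sum_{k\ge K(x)}2^{-k-K(y|x,k)}$ is lower semicomputable, and its total mass is at most $2$. By the coding theorem, $K(x,y)\preceq k+K(y\given x,k)$ for every $k\ge K(x)$. Hence $K(x,y)\le J^t(x,y)+e$ for a constant $e$. For each $t$, the instances with a finite right-hand side form a list computable from $t$. Apply Lemma~\ref{lem:wait}(b).
\end{proof}

\begin{proposition}\label{prop:hard}
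There is an overhead $f$ such that, whenever $K^t(x,y)$ is finite, $K^{f(t)}(x)\preceq2|x|$ and
\[
k+K^{f(t)}(y\given x,k)\preceq K^t(x,y)\qquad\text{for all }k\le K^{f(t)}(x)\,.
\]
\end{proposition}

\begin{proof}
Let $P_t(x)=\sum_y2^{-K^t(x,y)}$. This rational number is computable and non-decreasing in $t$. By Eq.~\eqref{eq:proj}, there is a constant $e$ with $P_t(x)\le2^{e-K(x)}$, and we may assume that $K(x)\le2|x|+e$ too. Both are upper bounds on $K(x)$, and for each $t$ only finitely many $x$ have $P_t(x)>0$. Lemma~\ref{lem:wait}(b) gives an overhead $g$ such that, for those $x$,
\begin{equation}\label{eq:marg}
P_t(x)\le2^{e-K^{g(t)}(x)}\qquad\text{and}\qquad K^{g(t)}(x)\le2|x|+e\,.
\end{equation}

Call $t$ \emph{admissible} for $(x,k)$ if $P_t(x)\le2^{e-k}$, and define
\[
\nu(y\given x,k)=\sup\big\{2^{k-K^t(x,y)}\colon t\text{ is admissible for }(x,k)\big\}\,,
\]
with $\sup\emptyset=0$. This function is lower semicomputable. At each admissible $t$, the terms sum over $y$ to at most $2^e$. They are non-decreasing in $t$, so $\sum_y\nu(y\given x,k)\le2^e$. The coding theorem gives a constant $e'$ such that
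\[
K(y\given x,k)\le K^t(x,y)-k+e'
\]
for all admissible $t$. By Eq.~\eqref{eq:marg}, this covers all $x,y,k$ with $K^t(x,y)<\infty$ and $k\le K^{g(t)}(x)$. These instances form a list computable from $t$, which is met at time $f(t)$ for some overhead $f\ge g$. Since $K^{f(t)}(x)\le K^{g(t)}(x)$, both claims follow.
\end{proof}

Both propositions remain true when $f$ is increased, so one overhead serves for the two.

\begin{theorem}\label{thm:profile}
There is a constant $e$ such that, for all $x$, $y$, $i$ and all $i'\ge i+e$,
\[
K^{\bb(i')}(x,y)\le J^{\bb(i)}(x,y)+e
\qquad\text{and}\qquad
J^{\bb(i')}(x,y)\le K^{\bb(i)}(x,y)+e\,.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bb}(a), $\bb(i')\ge f(\bb(i))$ when $e$ is large enough. Apply the two propositions with $t=\bb(i)$, taking $k=K^{\bb(i')}(x)$ in the second.
\end{proof}

Thus $\mathcal L_{x,y}$ and the upwards and rightwards closure of the points $(i,J^{\bb(i)}(x,y))$ are within a constant distance of one another.

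\subsection{The Bare Condition}

Removing $K^t(x)$ from the condition costs at most the bits needed to write it down. This sharpens the comparison of $\mathcal L_{x,y}$ with $\mathcal L_x+\mathcal L_{y|x}$ in~\cite[Propositions~3.1 and~3.2]{bedard}: the logarithm now has coefficient one, and it does not involve $y$.

\begin{corollary}\label{cor:bare}
There is an overhead $f$ such that, for all $x$, $y$ and $t$,
\begin{align*}
K^{f(t)}(x,y)&\preceq K^t(x)+K^t(y\given x)\,,\\
K^{f(t)}(x)+K^{f(t)}(y\given x)&\preceq K^t(x,y)+L(x)\,.
\end{align*}
\end{corollary}

\begin{proof}
The first inequality follows from Eq.~\eqref{eq:bare} and Lemma~\ref{lem:wait}(b). For the second, suppose that $K^t(x,y)$ is finite, let $g$ be the overhead of Proposition~\ref{prop:hard}, and put $k=K^{g(t)}(x)$. Since $k\preceq2|x|$,
\[
K(y\given x)\preceq L(x)+K(y\given x,k)\preceq L(x)+K^t(x,y)-K^{g(t)}(x)\,.
\]
Apply Lemma~\ref{lem:wait}(b) again, and take $f\ge g$.
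\end{proof}

\section{The Gap Left by the Bare Condition}\label{sec:gap}

The term $L(x)$ is already needed in Eq.~\eqref{eq:bare}, by~\cite{bs}. Depth, however, depends only on the differences $K^t-K$, in which that term might cancel. This section shows that it need not cancel, and that it can survive with either sign. Throughout, $\ell=\lceil\log n\rceil$, a number $\delta\in(0,1)$ is fixed, and constants may depend on $\delta$.

\subsection{Two Shallow Strings}

The counter-examples start from two strings of small depth. The first gives almost no help in finding its own complexity. The second determines it up to a constant, but only after a very long computation.

\begin{proposition}\label{prop:two}
For every large $n$, there are $n$-bit strings $u$ and $v$, a number $k\le2n$, and times $t_0$ and $T$ with $\bbinv(t_0)=O(\log n)$ and $\bbinv(T)\ge(1-\delta)n$, such that
\begin{itemize}
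\item[(a)] $K(w)\asymp K^{t_0}(w)\asymp K^{t_0}(w,k)\asymp k$ for $w=u$ and for $w=v$;
\item[(b)] $K(k\given u)\asymp\ell$;
\item[(c)] $K(k\given v)=O(1)$, whereas $K^T(k\given v)\succeq\ell$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\pi$ be a shortest program for $n$, and let $d$ be a constant to be chosen below.

\medskip\noindent\emph{The process.}
The following process is computable from $\pi$. It goes through stages $j=0,1,\dots$. Stage $j$ has a set $S_j$ of $n$-bit strings and a target $k_j$, with
\[
|S_j|=2^{n-K(n)-2j}\qquad\text{and}\qquad k_j=n+\ell-2j\,.
\]
The set $S_0$ consists of the $n$-bit strings that begin with $\pi$. At time $t$ during stage $j$, call $w\in S_j$ \emph{compressed} if $K^t(w)<k_j-d$, and \emph{exposed} if $K^t(k_j\given w)<\ell-d$. At each time $t=1,2,\dots$, apply the first of these rules whose premise holds, if any.
\begin{enumerate}
\item If at least a quarter of $S_j$ is compressed, end the stage. Let $S_{j+1}$ consist of the first $|S_j|/4$ elements of $S_j$ that have never been nominated.
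\item If at least half of $S_j$ is exposed, end the stage. Let $S_{j+1}$ consist of the first $|S_j|/4$ exposed elements of $S_j$ that have never been nominated.
\item If all the strings nominated so far in this stage (possibly none) are compressed, \emph{nominate} the first element of $S_j$ that is neither compressed nor exposed.
\end{enumerate}
The rules can be carried out as long as $|S_j|\ge4$. Indeed, when Rule~3 applies, less than three quarters of $S_j$ is compressed or exposed. At that moment the earlier nominees of the stage are all compressed, so there are fewer than $|S_j|/4$ of them. A stage therefore has at most $|S_j|/4$ nominees, and $S_j$ contains none from earlier stages. This leaves enough elements for Rules~1 and~2. Note also that no string is nominated twice.

\medskip\noindent\emph{There are few stages.}
Suppose that, by some time, $N_1$ stages have been ended by Rule~1 and $N_2$ by Rule~2. For each stage $j$ of the first kind, charge $2^{-k_j}$ to each compressed string. The stage is charged at least $|S_j|2^{-k_j}/4=2^{-K(n)-\ell-2}$ in all. The targets are distinct, so a string $w$ receives at most $\sum_{m>K(w)+d}2^{-m}=2^{-K(w)-d}$. By Eq.~\eqref{eq:proj},
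\[
N_1\,2^{-K(n)-\ell-2}\le2^{-d}\sum_{|w|=n}2^{-K(w)}\le C\,2^{-d-K(n)}\,,
\]
where $C$ does not depend on $d$. Next, an element $w$ of the current set has $K(k_j\given w)<\ell-d$ for every stage $j$ of the second kind. Hence $N_2\le2^{\ell-d}$, and
\[
N_1+N_2\le(4C+1)2^{\ell-d}\le(8C+2)2^{-d}n\,.
\]
Choose $d$ so that this is at most $\delta n/4$. For large $n$, the sets then always have at least four elements, and there is a last stage $j\le\delta n/4$. Put $S=S_j$ and $k=k_j$, so that $(1-\delta/2)n\le k\le2n$.

\medskip\noindent\emph{Upper bounds.}
The pair $(S,k)$ is computed from $\pi$ followed by $j$, written with $\ell$ bits. Appending an index in $S$ shows that, for all $w\in S$, both $K(w)$ and $K(w,k)$ are at most
\[
K(n)+\ell+\log|S|+O(1)=k+O(1)\,.
\]
These inequalities form a list of complexity $O(\log n)$. By Lemma~\ref{lem:wait}(a), it is met at a time $t_0$ with $\bbinv(t_0)=O(\log n)$. Since $K(w)\preceq K(w,k)$, claim (a) holds for every $w\in S$ that is never compressed in the last stage.

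\medskip\noindent\emph{The string $u$.}
Rules~1 and~2 never apply in the last stage. Some $u\in S$ is therefore never compressed and never exposed in that stage. Then $K(k\given u)\ge\ell-d$, and $K(k\given u)\preceq\ell$ because $k\le2n$.

\medskip\noindent\emph{The string $v$.}
The last stage has at least one nominee and finitely many. Let $v$ be the last one, nominated at time $T$. It is never compressed in that stage, or another nomination would follow. It is not exposed at time $T$, so $K^T(k\given v)\ge\ell-d$. Given $v$, one finds $\pi$ as the only prefix of $v$ on which $\U$ halts, runs the process until $v$ is nominated, and reads off the current target. Hence $K(k\given v)=O(1)$. Finally, $v$ is the most recent nominee at every time $t\ge T$, so Lemma~\ref{lem:bb}(b) gives
\[
k-d\le K(v)\preceq K(\pi)+K(v\given\pi)\preceq K(n)+\bbinv(T)\,.
\]
For large $n$, this implies $\bbinv(T)\ge(1-\delta)n$.
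\end{proof}

\subsection{Two Counter-Examples}

\begin{theorem}\label{thm:gap}
For every $\delta\in(0,1)$ there is a constant $e$ such that the following holds for all large $n$, with $\ell=\lceil\log n\rceil$.
\begin{itemize}
\item[(i)] There are $n$-bit strings $x$ and $y$ such that $\depth_e(x)$ and $\depth_e(y\given x)$ are $O(\log n)$, while $\depth_{\ell-e}(x,y)\ge n-e$.
\item[(ii)] There are strings $x$ of length $n$ and $y$ of length $O(\log n)$ such that $\depth_e(x,y)$ is $O(\log n)$, while $\depth_{\ell-e}(y\given x)\ge(1-\delta)n$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $u$, $v$, $k$, $t_0$ and $T$ from Proposition~\ref{prop:two}.

For (ii), let $x=v$ and $y=k$. By (a), $K^{t_0}(x,y)\preceq K(x)\preceq K(x,y)$, so $T_e(x,y)\le t_0$ for a large constant $e$. By (c), $K^T(y\given x)\succeq K(y\given x)+\ell$, so $T_{\ell-e}(y\given x)>T$.

For (i), let $x=u$ and run a second process, computable from $x$. It starts as soon as $K^t(x)$ is finite. At time $t$, if every string $w$ nominated so far has $K^t(w\given x)<n-1$, nominate the first $n$-bit string $w$ with
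\[
K^t(w\given x)\ge n-1\qquad\text{and}\qquad K^t\big(w\given x,K^t(x)\big)\ge n-1\,.
\]
Each requirement excludes fewer than $2^{n-1}$ strings, so such a $w$ exists. No string is nominated twice. Let $y$ be the last nominee, $T'$ the time of its nomination, and $k'=K^{T'}(x)$.

Since $y$ is never replaced, $K(y\given x)\ge n-1$. The inequalities $K(w\given z)\le n+O(1)$, for $|w|=|z|=n$, form a list of complexity $O(\log n)$. Thus $\depth_e(y\given x)=O(\log n)$ by Lemma~\ref{lem:wait}(a). Also $\depth_e(x)=O(\log n)$ by (a).

The string $y$ is computed from $x$ and any $t\ge T'$, so $\bbinv(T')\succeq n$ by Lemma~\ref{lem:bb}(b). In particular $T'\ge t_0$ for large $n$. It follows from (a) and (b) that $k'\asymp K(x)\asymp k$ and $K(k'\given x)\asymp\ell$. Now $x$ and $y$ determine $T'$, and hence $k'$. By Eq.~\eqref{eq:cr},
\[
n\succeq K(y\given x)\asymp K(k',y\given x)\asymp\ell+K(y\given x,k')\,.
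\]
Here $K(k'\given x)$ has been dropped from the condition, since it is within a constant of $\ell$, which is computable from $x$. Using $k'\asymp K(x)$ in the chain rule, we get
\begin{equation}\label{eq:short}
K(x,y)\preceq k'+n-\ell\,.
\end{equation}

Let $f$ be the overhead of Proposition~\ref{prop:hard}, and suppose that $f(t)\le T'$. Then $k'\le K^{f(t)}(x)$, and that proposition gives
\[
K^t(x,y)\succeq k'+K^{f(t)}(y\given x,k')\ge k'+K^{T'}(y\given x,k')\ge k'+n-1\,.
\]
By Eq.~\eqref{eq:short}, $K^t(x,y)\succeq K(x,y)+\ell$. For a large constant $e$, we must therefore have $f(T_{\ell-e}(x,y))>T'$. Lemma~\ref{lem:bb}(a) yields $\depth_{\ell-e}(x,y)\succeq\bbinv(T')\succeq n$, with constants independent of $e$.
\end{proof}

\section{Depth and Sophistication of All Pairs}

\subsection{Depth}

A program for the pair that has $c$ bits to spare may spend $a$ of them on $x$ and $b$ on $y$. The quantity to compare with $\depth_c(x,y)$ is therefore
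\[
\Split_c(x;y\given z)\deq\min_{a+b\le c}\max\{\depth_a(x),\depth_b(y\given z)\}\,.
\]

\begin{theorem}\label{thm:main}
There is a constant $e$ such that, for all strings $x$, $y$ and all $c\in\N$,
\[
\depth_{c'}(x,y)\le\Split_c(x;y\given z)+e
\qquad\text{and}\qquad
\Split_{c'}(x;y\given z)\le\depth_c(x,y)+e
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $z=\hat x$ and $c'=c+\lambda(c)+e$;
\item[(b)] $z=x$ and $c'=c+L(x)+e$.
\end{itemize}
\end{theorem}

\begin{proof}
I prove the stronger statement that, for some overhead $F$,
\begin{align}
T_{c'}(x,y)&\le F\big(\max\{T_a(x),T_b(y\given z)\}\big)&&\text{whenever }a+b\le c\,,\label{eq:raw1}\\
\max\{T_a(x),T_b(y\given z)\}&\le F\big(T_c(x,y)\big)&&\text{for some }a+b\le c'\,.\label{eq:raw2}
\end{align}
The theorem follows by Lemma~\ref{lem:bb}(a).

\medskip\noindent\emph{Case (a).}
Changing a number in the condition from $k$ to $k'$ costs at most $\lambda(|k-k'|)+O(1)$ bits. By Lemma~\ref{lem:wait}(b), there is an overhead $h$ such that
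\begin{equation}\label{eq:move}
K^{h(t)}(y\given x,k')\preceq K^t(y\given x,k)+\lambda(|k-k'|)\qquad\text{whenever }|x|,k,k'\le t\,.
\end{equation}
Observe that if $K^t(x)$ is finite, then $|x|\le t$ and $K(x)\le K^{h(t)}(x)\le K^t(x)\le t$. Let $f$ serve for Propositions~\ref{prop:easy} and~\ref{prop:hard}.

For Eq.~\eqref{eq:raw1}, let $t=\max\{T_a(x),T_b(y\given\hat x)\}$. The number $k'=K^{h(t)}(x)$ lies between $K(x)$ and $K(x)+a$. Proposition~\ref{prop:easy}, Eq.~\eqref{eq:move} and the chain rule give
\begin{align*}
K^{f(h(t))}(x,y)&\preceq k'+K^{h(t)}(y\given x,k')\\
&\preceq K(x)+a+K(y\given\hat x)+b+\lambda(a)\preceq K(x,y)+c+\lambda(c)\,.
\end{align*}

For Eq.~\eqref{eq:raw2}, let $t=f(T_c(x,y))$ and $k=K^t(x)$, which is finite by Proposition~\ref{prop:hard}. Put
\[
a=k-K(x)\qquad\text{and}\qquad b=K^{h(t)}(y\given\hat x)-K(y\given\hat x)\,.
\]
By Eq.~\eqref{eq:move} and Proposition~\ref{prop:hard},
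\[
k+K^{h(t)}(y\given\hat x)\preceq k+K^t(y\given x,k)+\lambda(a)\preceq K(x,y)+c+\lambda(a)\,.
\]
Subtracting the chain rule leaves $a+b\preceq c+\lambda(a)$. Since $b\ge0$ and $\lambda(a)\preceq a/2$, we have $a\preceq2c$, and hence $\lambda(a)\preceq\lambda(c)$. Thus $a+b\preceq c+\lambda(c)$. By their definitions, both $T_a(x)$ and $T_b(y\given\hat x)$ are at most $h(t)$.

\medskip\noindent\emph{Case (b).}
Let $f$ be the overhead of Corollary~\ref{cor:bare}. For $t=\max\{T_a(x),T_b(y\given x)\}$, the corollary and Eq.~\eqref{eq:bare} give
\[
K^{f(t)}(x,y)\preceq K(x)+K(y\given x)+c\preceq K(x,y)+c+L(x)\,,
\]
which proves Eq.~\eqref{eq:raw1}. For $t=T_c(x,y)$, put $a=K^{f(t)}(x)-K(x)$ and $b=K^{f(t)}(y\given x)-K(y\given x)$. The same two results give
\[
a+b\preceq K(x,y)+c+L(x)-K(x)-K(y\given x)\preceq c+L(x)\,,
\]
which proves Eq.~\eqref{eq:raw2}.
\end{proof}

Setting $c=0$ and enlarging the constant gives the following.

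\begin{corollary}
There is a constant $e$ such that Eq.~\eqref{eq:new} holds for all $x$ and $y$. If $\depth_e=\depth_0$ for each of $x$, $(y\given\hat x)$ and $(x,y)$, then
\[
\depth_0(x,y)\asymp\max\{\depth_0(x),\depth_0(y\given\hat x)\}\,.
\]
If $\depth_{L(x)+e}=\depth_0$ for each of $x$, $(y\given x)$ and $(x,y)$, then Eq.~\eqref{eq:old} holds.
\end{corollary}

The last assertion is B\'edard's theorem, with a threshold that no longer depends on $y$.

\subsection{Can the Shift Be Smaller?}\label{sec:shift}

In case (b), the shift is optimal up to an additive constant. Indeed, let $e$ be the constant of Theorem~\ref{thm:gap}. With a shift of $\ell-3e$, its first pair violates the first inequality of Theorem~\ref{thm:main} at $c=2e$, and its second pair violates the second inequality at $c=e$. Both violations are linear in $n$.

In case (a), one might hope for no shift at all. Any such formula would imply $\depth_c(x,y)\succeq\depth_c(x)$, and this already fails for empty $y$.

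\begin{proposition}\label{prop:zero}
For every universal machine $\U$ and every $c\in\N$, there are $\gamma>0$ and infinitely many $x$ such that
\[
\depth_c(\langle x,\epsilon\rangle)\le\depth_c(x)-\gamma|x|\,.
\]
\end{proposition}

\begin{proof}
The idea is to pair with $\epsilon$ many times, so that the chain passes through a deep string and ends in a shallow one. Let $s\ge2$ be an integer to be fixed later, and let $r=2^s$. Until then, hidden constants depend neither on $s$ nor on $n$. For a string $u$, define
\[
x_0(u)=\langle u,\mathtt1\rangle\qquad\text{and}\qquad x_{j+1}(u)=\langle x_j(u),\epsilon\rangle\,.
\]
Both $u$ and $j$ are recovered from $x_j(u)$ by unpairing until the second component is nonempty.

Let $\pi$ be a shortest program for $n$, let $S=\{\pi w\colon|w|=n\}$, and let $k=K(n)+n$. Every $u\in S$ determines $\pi$ and has $K(u)\preceq k$. By Eq.~\eqref{eq:proj}, the mean of $2^{-K(u)}$ over $S$ is $O(2^{-k})$. By the inequalities of Markov and Jensen, there is a constant $d$ such that fewer than half of the $u\in S$ have $K(u)<k-d$, and the mean of $K(u)$ is at least $k-d$.

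\medskip\noindent\emph{A shallow end.}
Since $K(x_r(u))=K(u)\pm O(\log s)$, the mean $A$ of $K(x_r(u))$ over $S$ is $k\pm O(\log s)$. Let $q=\lceil2A\rceil/2$, and let $t_0$ be the first time at which the mean of $K^t(x_r(u))$ is at most $q$. This time is computed from $\pi$ and the advice $(s,q-k)$, which takes $O(\log s)$ bits. Because $q<A+1/2$, fewer than half of the $u\in S$ have $K(x_r(u))<K^{t_0}(x_r(u))$.

Say that $u$ is \emph{discarded} at time $t\ge t_0$ if
\[
K^t(u)<k-d\qquad\text{or}\qquad K^t(x_r(u))<K^{t_0}(x_r(u))\,.
\]
Some element of $S$ is never discarded. Let $u$ be the first one, and write $x_j=x_j(u)$. Then
\begin{equation}\label{eq:end}
\depth_c(x_r)\le\depth_0(x_r)\le\bbinv(t_0)\le K(n)+O(\log s)\,.
\end{equation}

\medskip\noindent\emph{A deep link.}
Let $T\ge t_0$ be the first time at which all predecessors of $u$ in $S$ are discarded. The string $u$ is computed from $\pi$, the advice and any $t\ge T$. By Lemma~\ref{lem:bb}(b), $k-d\le K(n)+\bbinv(T)+O(\log s)$, that is, $\bbinv(T)\ge n-O(\log s)$.

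By Eq.~\eqref{eq:proj}, $\sum_{j<r}2^{-K^T(x_j)}=O(2^{-K(u)})=O(2^{-k})$. The first $j<r$ that maximizes $K^T(x_j)$ therefore has $K^T(x_j)\succeq k+s$. On the other hand, $u$ and the advice determine $T$, and hence $j$, so $K(x_j)\le k+O(\log s)$. Fix $s$ so large that these bounds force $K^T(x_j)>K(x_j)+c$. Then
\[
\depth_c(x_j)\ge\bbinv(T)\ge n-O(\log s)\,.
\]

Compare this with Eq.~\eqref{eq:end}. For large $n$, one of the at most $r$ steps from $x_j$ to $x_r$ lowers $\depth_c$ by at least $n/(2r)$. With $s$ fixed, all the strings of the chain have length $O(n)$, and each of them determines $n$. The claim follows.
\end{proof}

Nor can the shift stay bounded as $c$ grows. The first inequality of Theorem~\ref{thm:main}(a) needs the whole leading term of $\lambda(c)$.

\begin{proposition}\label{prop:logc}
For infinitely many $c$, there are strings $x$, $y$ and a level $c'\ge c+\log c-O(\log\log c)$ such that
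\[
\Split_c(x;y\given\hat x)=O(\log\log c)\qquad\text{and}\qquad\depth_{c'}(x,y)\ge c/3\,.
\]
\end{proposition}

\begin{proof}
Let $N=2^s$ be large and let $T=\bb(N)$. Among the $2^{3N+s}$ pairs $(w,m)$ with $|w|=3N$ and $0\le m<N$, more than half have $K^T(w,m)\ge3N+s-1$. Let $y$ be the least number below $N$ for which
\[
G=\{w\colon|w|=3N,\ K^T(w,y)\ge3N+s-1\}
\]
has at least $2^{3N-1}$ elements. At most $2^{N+y}<|G|$ strings have complexity at most $N+y$. Let $x$ be the first element of $G$ with $K(x)>N+y$.

From $s$ and the number $\bb(N+y)$, one computes in turn $T$, $y$, $G$ and $x$. By Lemma~\ref{lem:bb}, both $K(x)$ and $K(x,y)$ are at most $N+y+\sigma$, where $\sigma=C\lceil\log s\rceil$ for a suitable constant $C$.

If $C$ is large enough, then for every $w$ of length $3N$,
\[
K(w)\le3N+\sigma\,,\qquad K(m\given w,k)\le\sigma\quad\text{whenever }m<N\text{ and }0<k-N-m\le\sigma\,.
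\]
These inequalities form a list computable from $s$. By Lemma~\ref{lem:wait}(a), $\depth_{2N-y+\sigma}(x)$ and $\depth_\sigma(y\given\hat x)$ are both $O(\log s)$. So $\Split_c(x;y\given\hat x)=O(\log s)$ for $c=2N-y+2\sigma$. Meanwhile,
\[
K^T(x,y)-K(x,y)\ge2N-y+s-1-\sigma=c+s-1-3\sigma\,.
\]
Hence $\depth_{c'}(x,y)>N$ for $c'=c+s-2-3\sigma$. Finally, $N\le c\le3N$ for large $s$, so $s\asymp\log c$.
\end{proof}

\subsection{Sophistication}\label{sec:soph}

Let $\Omega^z_t$ be the sum of $2^{-|p|}$ over the programs with $\rt(p,z)\le t$, and let $\Omega^z$ be its limit, the halting probability relative to $z$. In his formula for pairs, B\'edard takes sophistication to be the running time of the fastest shortest program, read on the \emph{$\Omega^z$ clock}. That clock shows the number of leading bits that $\Omega^z_t$ shares with $\Omega^z$. Its readings are converted to the unconditional clock by the \emph{reach curve}, which tells how closely one $i$-bit program, given $z$, can approach $\Omega$ from below.

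To work at constant precision, I adjust both notions. The clock will show the probability that remains to halt, as in Bauwens's $m$-depth~\cite{bauwens}. The reach will use the total probability of approaching $\Omega$ in place of a single program. The appendix compares them with the originals.

\begin{definition}
Let $\vartheta^z(t)\deq-\log(\Omega^z-\Omega^z_t)$ and $\soph_c(y\given z)\deq\vartheta^z(T_c(y\given z))$. For real $s\ge0$ and real $i$, let
\[
W_z(s)\deq\sum_{q\in\mathbb Q,\ \Omega-2^{-s}\le q<\Omega}2^{-K(q|z)}
\qquad\text{and}\qquad
R_z(i)\deq\sup\{s\ge0\colon W_z(s)\ge2^{-i}\}\,,
\]
with $\sup\emptyset=0$.
\end{definition}

Both $\vartheta^z$ and $R_z$ are finite and non-decreasing.

\begin{proposition}\label{prop:clock}
For every overhead $f$, $\vartheta(f(t))\preceq\vartheta(t)$. Moreover, there is a constant $e$ such that, for all $z$ and $t$,
\[
R_z(\vartheta^z(t)-e)\le\vartheta(t)\le R_z(\vartheta^z(t)+e)\,.
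\]
\end{proposition}

\begin{proof}
Let $r$ be a routine that runs $p$ and then prints $f(\rt(p))+1$ zeros. If $p$ halts after time $t$, then $rp$ halts after time $f(t)$. So $\Omega-\Omega_{f(t)}\ge2^{-|r|}(\Omega-\Omega_t)$, which is the first claim.

Next, let each program $p$ that halts given $z$ contribute the weight $2^{-|p|}$ to the rational number $\Omega_{\rt(p,z)}$. The resulting weights are lower semicomputable from $z$ and sum to at most $1$. Programs that halt after time $t$ contribute to the interval $[\Omega_t,\Omega)$. By the coding theorem, $W_z(\vartheta(t))\ge2^{-\vartheta^z(t)-e}$ for a large constant $e$. This is the right-hand inequality.

Finally, let $r'$ be a routine that computes the rational $q=\U(p,z)$, searches for the first $t'$ with $\Omega_{t'}\ge q$, and prints $|z|+t'$ zeros. If $\Omega_t<q<\Omega$, then $t<\rt(r'p,z)<\infty$. Summing over shortest programs for such $q$ gives $W_z(s)\le2^{|r'|-\vartheta^z(t)}$ for every $s>\vartheta(t)$. The left-hand inequality follows as soon as $e>|r'|$.
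\end{proof}

\begin{theorem}\label{thm:soph}
There is a constant $e$ such that, for all $x$, $y$ and $c$, with $c'=c+\lambda(c)+e$,
\begin{align*}
\soph_{c'}(x,y)&\le\min_{a+b\le c}\max\big\{\soph_a(x),\ R_{\hat x}(\soph_b(y\given\hat x)+e)\big\}+e\,,\\
\soph_c(x,y)&\ge\min_{a+b\le c'}\max\big\{\soph_a(x),\ R_{\hat x}(\soph_b(y\given\hat x)-e)\big\}-e\,.
\end{align*}
\end{theorem}

\begin{proof}
Apply the non-decreasing function $\vartheta$ to Eqs.~\eqref{eq:raw1} and~\eqref{eq:raw2}, with $z=\hat x$. By Proposition~\ref{prop:clock}, the overhead costs a constant, and $\vartheta(T_b(y\given\hat x))$ lies between $R_{\hat x}(\soph_b(y\given\hat x)-e)$ and $R_{\hat x}(\soph_b(y\given\hat x)+e)$.
\end{proof}

\section{Conclusions}

Depth obeys a chain rule for all pairs, under the same condition $\hat x$ that makes the chain rule for complexity exact. At bounded significance levels, every error is a constant, and the shift of significance cannot be removed. The logarithm behind the sharp finish hypothesis comes from withholding $K(x)$. Its worst-case size is $\log|x|\pm O(1)$, and below that threshold a pair can be much deeper than both $x$ and $(y\given x)$, or much shallower than $(y\given x)$. Two questions are left open here.

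\medskip\noindent\textit{Finite Sets as Models.}

\noindent Theorem~\ref{thm:soph} makes no constant-precision claim about sophistication defined by two-part descriptions. That notion is not $O(1)$-close to depth~\cite{bauwens,abst}, so the proofs above do not transfer. What is the best precision of its chain rule?

\medskip\noindent\textit{The Second-Order Term.}

\noindent Theorem~\ref{thm:main} and Proposition~\ref{prop:logc} place the optimal shift at $\log c\pm O(\log\log c)$. Can it be determined up to a constant?

\appendix
\section{Appendix: The Original Clock and Reach Curve}

Let $\theta=\theta^z(t)$ be the number of leading bits shared by $\Omega^z_t$ and $\Omega^z$, which is the clock of~\cite{bedard}, and let $\vartheta=\vartheta^z(t)$. Then
\[
\theta\le\vartheta\le\theta+O(\log(\theta+2))\,.
\]
The left inequality holds because the two numbers differ by less than $2^{-\theta}$. For the right one, put $h=\lfloor\vartheta\rfloor-\theta$. Bit $\theta+1$ is $1$ in $\Omega^z$ and $0$ in $\Omega^z_t$, so the bits of $\Omega^z$ in positions $\theta+2,\dots,\theta+h$ all vanish. The first $\theta+h$ bits of $\Omega^z$ thus have complexity at most $\theta+\lambda(\theta)+\lambda(h)+O(1)$. They are incompressible given $z$, up to a constant, so $h\preceq\lambda(\theta)+\lambda(h)$, and the bound follows.

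The original curve $\mathrm{Reach}_z(i)$ is the largest $s$ such that some program of at most $i$ bits, given $z$, outputs a binary fraction below $\Omega$ that begins with $\Omega_{[s]}$, the first $s$ bits of $\Omega$. In a footnote, B\'edard asks whether $\Omega_{[s]}$ always has an extension of complexity $s+O(1)$, which would let his curve convert the clocks with constant precision. The answer is no:
\[
\min_\beta K(\Omega_{[s]}\beta)-s\longrightarrow\infty\,.
\]
Indeed, suppose that a program of length $s+d$ outputs an extension of $\Omega_{[s]}$. Together with $d$, it determines $s$, so $K(\Omega_{[s]})\preceq s+d+\lambda(|d|)$. Chaitin~\cite{chaitin87} proved that $K(\Omega_{[s]})-s$ tends to infinity, so $d$ does too. Consequently $i-\mathrm{Reach}_\epsilon(i)$ tends to infinity, although the conditional and unconditional clocks coincide for $z=\epsilon$. This is why Theorem~\ref{thm:soph} uses $R_z$. The related gap between the prefix busy beaver and the rate of convergence of $\Omega$, first found by G\'acs, is analysed in~\cite{andreev}.

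\begin{thebibliography}{99}

\bibitem{andreev} M.~Andreev. Busy beavers and Kolmogorov complexity. arXiv:1703.05170, 2017.

\bibitem{abst} L.~Antunes, B.~Bauwens, A.~Souto and A.~Teixeira. Sophistication vs logical depth. \emph{Theory of Computing Systems}, 60:280--298, 2017. arXiv:1304.8046.

\bibitem{asv} L.~Antunes, A.~Souto and P.~M.~B.~Vit\'anyi. On logical depth and the running time of shortest programs. arXiv:1310.6976, 2013.

\bibitem{bauwens} B.~Bauwens. On the equivalence between minimal sufficient statistics, minimal typical models and initial segments of the Halting sequence. arXiv:0911.4521, 2009.

\bibitem{bs} B.~Bauwens and A.~Shen. Complexity of complexity and strings with maximal plain and prefix Kolmogorov complexity. \emph{Journal of Symbolic Logic}, 79:620--632, 2014. arXiv:1202.6668.

\bibitem{bedard} C.~A.~B\'edard. Relativity of depth and sophistication. arXiv:2002.06709, 2020.

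\bibitem{bennett} C.~H.~Bennett. Logical depth and physical complexity. In R.~Herken, editor, \emph{The Universal Turing Machine: A Half-Century Survey}, pages 227--257. Oxford University Press, 1988.

\bibitem{bdm} L.~Bienvenu, V.~Delle~Rose and W.~Merkle. Relativized depth. arXiv:2112.04451, 2021.

\bibitem{chaitin75} G.~J.~Chaitin. A theory of program size formally identical to information theory. \emph{Journal of the ACM}, 22:329--340, 1975.

\bibitem{chaitin87} G.~J.~Chaitin. Incompleteness theorems for random reals. \emph{Advances in Applied Mathematics}, 8:119--146, 1987.

\bibitem{gacs} P.~G\'acs. On the symmetry of algorithmic information. \emph{Soviet Mathematics Doklady}, 15:1477--1480, 1974.

\bibitem{koppel} M.~Koppel. Complexity, depth, and sophistication. \emph{Complex Systems}, 1:1087--1091, 1987.

\bibitem{lv} M.~Li and P.~M.~B.~Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, third edition, 2008.

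\bibitem{longpre} L.~Longpr\'e. \emph{Resource Bounded Kolmogorov Complexity, a Link between Computational Complexity and Information Theory}. PhD thesis, Cornell University, 1986.

\bibitem{survey} N.~Vereshchagin and A.~Shen. Algorithmic statistics: forty years later. arXiv:1607.08077, 2016.

\end{thebibliography}
\end{document}
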